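# Keeping Every Prototype in Use: A Sharp $K\log^3K$ Threshold for Unregularized Balanced Assignment on I.I.D. Batches

Claude

*Autonomous unpublished manuscript*

## Abstract

Prototype-based representation learning methods, including the federated method FedPAC, use optimal transport to spread each batch over $K$ prototypes. The solution is described by one offset per prototype. We ask how large the batch must be for these offsets to balance fresh data as well. Consider frozen features with atomless score differences, unregularized transport, and an i.i.d. batch with $b$ samples per prototype. For large $K$ and $K^{-1/30}\le\delta\le1/2$, we prove that $b=\Theta(\delta^{-2}\log^3K)$ is the worst-case threshold at which all optimal offsets give every prototype a share $(1\pm\delta)/K$ of the population. Earlier distribution-free guarantees, proved for market-clearing prices, require $b$ linear in $K$. Our lower bound also holds for the Sinkhorn solution at low temperature. If $N\le K/10$ heterogeneous clients instead contribute fixed numbers of samples, $b$ must grow linearly in $N$, which is tight up to logarithms. For bounded scores, a KL relaxation of the balance constraint makes batch usage generalize with no dependence on $N$.

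## 1 Introduction

Self-supervised learning needs a mechanism that stops all inputs from receiving the same code. A standard choice is equipartition: each batch is assigned to learnable prototypes so that all prototypes receive equal mass (Asano et al., 2020; Caron et al., 2020). FedPAC brings this mechanism to federated learning, with balanced transport on the server and a KL-relaxed version on the clients. Its authors observe that small batches cannot be partitioned evenly, and enlarge them with a memory queue. Their convergence analysis concerns stationarity of the training loss. It leaves open whether balancing a batch says anything about the underlying distribution.

Offsets that balance a batch can fail on fresh data in two ways. The first is **overuse**, where one prototype attracts far more than its share. The second is **starvation**, where a prototype that was full on the batch attracts almost nothing. An average error bound detects neither, because each prototype carries only a $1/K$ share.

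The same question arises in economics, where offsets are negative prices. Hsu et al. (2016) prove that sample prices generalize once each of $K$ goods has supply $\tilde O(K/\delta^2)$. They also show that the relevant VC dimension is $\Omega(K)$. This route leads to batches of order $K^2$.

We show that optimal offsets generalize much earlier. Starvation is caused by samples that lie exactly on the boundary of a prototype's cell. There can be $K-1$ of them, but we prove that an i.i.d. batch of size $B=Kb$ has only $O(\sqrt{b\log^3B})$ per prototype.

Our contributions are as follows. (1) For unregularized transport with atomless score differences, we prove a two-sided guarantee for all optimal offsets at once. The overuse bound also holds at every positive temperature. (2) We construct matching i.i.d. instances, so the exponent $3$ is sharp, and we show that fixed client quotas add a cost linear in the number of clients, up to logarithms. (3) For bounded scores, we prove that FedPAC's relaxed rule avoids this cost. We do not prove a starvation guarantee for deterministic balanced Sinkhorn at a fixed positive temperature.

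## 2 Related Work

### 2.1 Learning Prices from Samples

Devanur & Hayes (2009) and Agrawal et al. (2014) learn dual prices from samples using bounds that hold uniformly over price vectors. Hsu et al. (2016) is the closest work. Their guarantee covers arbitrary valuations and does not depend on the number of buyers. Ours covers unit demand with prescribed loads, and replaces their linear dependence on $K$ by $\log^3B$. The lattice of optimal prices and the substitution property that we use are classical (Shapley, 1962; Shapley & Shubik, 1971).

### 2.2 Statistical Optimal Transport

Sadhu et al. (2023) study inference for semi-discrete transport maps. Gonzalez & Mena (2026) give entropic rates, and Jeon (2026) analyzes expected batch plans. Some exact identities are also known. Dempster (1972) found the laws of certain extreme offsets in a model equivalent to independent Gumbel scores (see Jacob et al., 2021). Ndiaye (2025) obtains exact marginal coverage by including the test point in the assignment, and Xu (2026) expresses the expected cost through Dirichlet masses. Our guarantee concerns every optimal offset vector, with high probability and in relative error.

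### 2.3 Anti-Concentration

Nazarov (2003) bounds the Gaussian surface area of a polytope by comparing each facet with a disjoint region beyond it. We borrow this idea. Our sets need not be convex, and we need estimates for faces of high codimension relative to events of very small probability. Lemma 5 supplies these. Our remaining arguments adapt sample compression (Campi & Garatti, 2008) and algorithmic stability (Bousquet & Elisseeff, 2002).

## 3 Preliminaries

Fix an encoder and prototypes $\mathbf p_0,\dots,\mathbf p_{K-1}$, with $K\ge2$, independently of the batch. An input with projection $\mathbf z$ gives a *row* of scores $u=(\mathbf z^\top\mathbf p_k)_k\in\mathbb R^K$. We allow arbitrary laws for these rows. Client $n$ has law $\nu_n$ and weight $w_n$, and the population is $\nu=\sum_nw_n\nu_n$.

For offsets $g\in\mathbb R^K$ and temperature $\varepsilon>0$, put
$$q_k(u;g)=\frac{e^{(u_k+g_k)/\varepsilon}}{\sum_je^{(u_j+g_j)/\varepsilon}}.$$
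For $\varepsilon=0$, let $q_k(u;g)$ indicate that $k$ maximizes $u+g$. In that case only, we make the following assumption.

**Assumption 1** (No Atoms). *For all $j\ne k$, the law of $u_j-u_k$ under $\nu$ has no atoms.*

The targets are positive integers $b_k$ with sum $B\ge3$. Write $b=\min_kb_k$ and $L=\log B$. The *relative usage* of prototype $k$ is
$$\rho_k(g)=\frac B{b_k}\int q_k(u;g)\,d\nu(u),$$
so perfect generalization means $\rho_k=1$. The letters $c,C$ denote positive universal constants.

## 4 Method

### 4.1 Overview

A batch of $B$ independent rows $U_1,\dots,U_B$ is collected. Offsets are computed from it and then applied to fresh rows. The batch may belong to one client or be pooled by a server.

### 4.2 Client-Side Sampling

Under **fixed quotas**, each of $N$ clients contributes exactly $B_n=w_nB$ rows, where $B_n$ is a positive integer. Under **random quotas**, each row independently chooses its client according to $w$. The rows are then i.i.d. from $\nu$, so random quotas are the case $N=1$ of all our bounds, however many clients there are.

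### 4.3 Computing the Offsets

**Balanced assignment.** For $\varepsilon>0$, call $g$ *clearing* if $\sum_iq_k(U_i;g)=b_k$ for all $k$. This is the Sinkhorn solution, which is unique up to a common constant. For $\varepsilon=0$, call $g$ clearing if the rows can be assigned to maximizers of $U_i+g$ with exactly $b_k$ rows at each $k$. These are the optimal dual solutions of the transport problem.

**Semi-relaxed assignment.** FedPAC's clients replace the balance constraint by a KL penalty of strength $\mu>0$. The offsets then satisfy
$$\ell_k:=\sum_iq_k(U_i;g)=e^{-g_k/\mu}.\tag{1}$$
Appendix A gives the derivation.

## 5 Generalization Analysis

We state the two guarantees here and prove them in Appendix B.

**Theorem 1** (Generalization of Balanced Assignment). *Let $0<\eta<1$ and $\xi=NL+\log(1/\eta)$. Fix $\varepsilon\ge0$, and let Assumption 1 hold if $\varepsilon=0$. With probability at least $1-\eta$, every clearing $g$ and every $k$ satisfy*
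$$\rho_k(g)\le1+C\Big(\sqrt{\xi/b}+\xi/b\Big).\tag{2}$$
*If $\varepsilon=0$, they also satisfy*
$$\rho_k(g)\ge1-C\Big(\sqrt{L^3/b}+\sqrt{\xi/b}+L\xi/b\Big).\tag{3}$$

No dimension, density bound or margin enters these estimates. At $\varepsilon=0$ they also show that the choice of optimal solution hardly affects the labels. For each $k$, the proof finds a clearing vector whose $k$-th cell lies inside the $k$-th cell of every other clearing vector. If the error in (3) is $\delta$, all clearing vectors therefore give the same label outside one set of population mass at most $\delta$.

**Theorem 2** (Generalization of Semi-Relaxed Assignment). *Let all scores lie in $[-1,1]$, and let $B=Kb$, $\varepsilon,\mu>0$ and $0<\delta\le1$. Suppose that*
$$b\ge C\,e^{2/(\varepsilon+\mu)}(1+\mu/\varepsilon)\,L/\delta^2.$$
*For any $N$, with probability at least $1-1/B$, the solution of (1) satisfies*
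$$\Big|B\int q_k(u;g)\,d\nu-\ell_k\Big|\le\delta\ell_k\quad\text{for all }k.$$
*Every $\ell_k$ is within a factor $e^{2/(\varepsilon+\mu)}$ of $b$.*

FedPAC introduced the relaxation to accommodate missing classes. This theorem shows that it also makes the offsets statistically stable.

## 6 Worst-Case Instances

### 6.1 Setup

Call prototype $0$ the *root*. Choose $M\le K/10$ other prototypes as *leaves*, and call the rest the *reservoir*. There are three kinds of rows.

| Row | Root score | Leaf scores | Reservoir scores |
|---|---|---|---|
| Owned by leaf $j$ | $-20$ | $0$ at $j$, otherwise $-20$ | $0$ |
| Filler | $-6$ | $-6$ | $0$ |
| Special, with leaf set $S$ | $0$ | $-1$ on $S$, otherwise $-20$ | $0$ |

We add independent uniform noise on $[-0.01,0.01]$ to every score, so that Assumption 1 holds.

### 6.2 Results

**Theorem 3** (Starvation). *Let all targets equal $b$, and let $K$ be sufficiently large. The following hold for the Sinkhorn solution at every $0<\varepsilon\le1/(10L)$, and for some clearing vector at $\varepsilon=0$.*

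*(a) For each $b\le K^{1/10}$, there is a law $\nu$ such that, under random quotas and with probability at least $0.9$,*
$$\rho_0(g)\le\exp\Big(-c\min\big\{\log K,\sqrt{\log^3K/b}\big\}\Big).$$

*(b) For each $b$ and $3\le N\le K/10$, there are $N$ clients with fixed quotas such that $\rho_0(g)\le5b/(N-2)$ almost surely.*

The source of the exponent is a leaf that owns exactly $b$ rows. Such a leaf takes almost nothing from the root on the batch, but its offset can be high enough to attract fresh special rows. The odds of owning exactly $b$ rows, against owning fewer, can be of order $\sqrt{\log K/b}$. Each special row can meet order $\log K$ leaves that own fewer. The product of these two factors is the loss in the exponent.

**Corollary 1** (Sharp Threshold). *Let $\varepsilon=0$, let all targets equal $b$, let $K$ be sufficiently large, and let $K^{-1/30}\le\delta\le1/2$. Consider the property that $|\rho_k(g)-1|\le\delta$ for all $k$ and all clearing $g$, over laws satisfying Assumption 1.*

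*Under random quotas, it holds for every law with probability at least $1-1/B$ if $b\ge C\delta^{-2}\log^3K$. It fails for some law with probability at least $0.9$ if $b\le c\delta^{-2}\log^3K$.*

*Under fixed quotas, $b\ge C\delta^{-2}(L^3+NL^2)$ is sufficient, and $b\ge cN$ is necessary when $3\le N\le K/10$.*

*Proof.* Apply Theorem 1 with $\eta=1/B$. Under random quotas it suffices that $b\ge C\delta^{-2}L^3$. For $b\le K$ we have $L\le2\log K$, and for $b>K$ the condition holds automatically once $K$ is large. The lower bounds follow from Theorem 3, since $\delta^{-2}\log^3K\le K^{1/10}$ and $e^{-2\delta}<1-\delta$. ∎

These lower bounds concern offsets that clear the batch. They are not minimax bounds over all estimators.

## 7 Conclusion

For frozen, atomless scores and i.i.d. batches, order $K\log^3K$ samples are necessary and sufficient for all exactly balancing offsets to keep every prototype near its share. Fixed client quotas can raise this requirement to order $K^2$, while random quotas avoid the increase. Whether (3) holds for deterministic balanced Sinkhorn at every temperature remains open.

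## A Method Details

**Semi-relaxed offsets.** The client problem minimizes
$$-\langle Q,U\rangle+\varepsilon\sum_{i,k}Q_{ik}\log Q_{ik}+\mu\,\mathrm{KL}(Q^\top\mathbf 1\,\|\,\mathbf 1/K)$$
subject to row sums $1/B$. Its first-order conditions give $Q_{ik}=q_k(U_i;g)/B$ with $g_k=-\mu\log\ell_k$, which is (1). For any nonempty batch, (1) has a unique solution. It is the minimizer of the strictly convex, coercive function
$$\varepsilon\sum_i\log\sum_ke^{(U_{ik}+g_k)/\varepsilon}+\mu\sum_ke^{-g_k/\mu}.$$

**A two-sided guarantee for soft labels.** Add independent Gumbel noise of scale $\varepsilon$ to the batch scores and solve the unregularized problem. The noisy law always satisfies Assumption 1. By the Gumbel-max identity, its hard usage equals the softmax usage under $\nu$. Both (2) and (3) therefore hold for these offsets, for every $\nu$ and every $\varepsilon>0$.

## B Proof of Theorems

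### B.1 Standard Tools

**Poissonization.** Let $X$ be a Poisson process with intensity $\lambda=B\nu$, formed by superposing independent processes of intensities $B_n\nu_n$. By Stirling's bound, these have exactly $B_1,\dots,B_N$ points with probability at least $\prod_n(e\sqrt{B_n})^{-1}\ge e^{-2NL}$. Conditionally on that event, $X$ has the law of the batch. Thus
$$\Pr(\text{batch}\in\mathcal E)\le e^{2NL}\Pr(|X|=B,\ X\in\mathcal E).\tag{4}$$

**Mecke's formula** (Last & Penrose, 2017, Chapter 4). For measurable $f\ge0$, summing over ordered tuples $\mathbf u=(u^1,\dots,u^r)$ of distinct points of $X$ gives
$$\mathbb E\sum_{\mathbf u}f(\mathbf u,X\setminus\mathbf u)=\int\mathbb Ef(\mathbf u,X)\,d\lambda^r(\mathbf u).\tag{5}$$

**Duality.** An assignment maximizes total score under integer upper capacities if and only if there are prices $\pi\ge0$, vanishing at prototypes that are not full, such that each row is assigned to a maximizer of its score minus $\pi$. In particular, capacities that are not reached can be removed without changing the optimum. With prescribed loads, the same characterization holds with unrestricted prices.

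**Uniqueness.** Under Assumption 1, for each fixed $y\in\mathbb R^K$, distinct assignments of $X$ almost surely have distinct total scores $u+y$. To see this, condition on all rows except one on which the assignments differ.

### B.2 Proof of Theorem 1

We prove the bounds for prototype $0$, called the root, and normalize $g_0=0$. The argument applies to any prototype. For a configuration $X$ of any size, keep the targets $b_j$ for $j\ne0$ and give the root the remainder
$$R(X)=|X|-\sum_{j\ne0}b_j.$$
At $\varepsilon=0$, let $\mathcal D(X)$ be the set of clearing vectors, and let
$$A(g)=\{u:u_0\ge u_j+g_j\text{ for all }j\}$$
be the root's cell.

When $R(X)\ge1$, the set $\mathcal D(X)$ is nonempty and compact. It is defined by the difference constraints that keep each row at its place in the unique optimal assignment. It is therefore closed under coordinatewise maximum and has a greatest element $g^+$. The cell $A(g^+)$ lies in $A(g)$ for every $g\in\mathcal D(X)$.

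**Lemma 1** (Moments of Usage). *Let $r\ge1$ and $h\ge0$. For $\varepsilon=0$,*
$$\int\Pr\big(R(X)\le h,\ \exists g\in\mathcal D(X):u^1,\dots,u^r\in A(g)\big)\,d\lambda^r\le(h+r)^r.\tag{6}$$
*For every $\varepsilon\ge0$,*
$$\mathbb E\Big[\sup_{g\text{ clearing}}(b_0\rho_0(g))^r;\ |X|=B\Big]\le(b_0+r)^r.\tag{7}$$

*Proof.* Apply (5) to the left side of (6). For each counted tuple, take the assignment of $X\setminus\mathbf u$ cleared by $g$ and put $\mathbf u$ at the root. Every row is at a maximizer, so this is the optimal assignment of $X$. Its root has at most $h+r$ rows. This proves (6), and hence (7) for $\varepsilon=0$.

For $\varepsilon>0$, let $g$ and $g'$ be the clearing vectors before and after adding rows. We claim $g'\le g$. Otherwise the set $S$ maximizing $g'-g$ excludes the root. Each old row gives $S$ at least as much mass as before, and the new rows add positive mass. This contradicts the fixed targets on $S$.

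Adding rows therefore increases $q_0$ pointwise. By (5), the left side of (7) is at most
$$\mathbb E\Big[\sum_{\mathbf u}\prod_lq_0(u^l;g(X));\ |X|=B+r\Big]\le(b_0+r)^r.\qquad∎$$

In Lemmas 2–6, let $\varepsilon=0$ and
$$t=\big\lfloor\sqrt{b/L}/200\big\rfloor.$$
We may assume $t\ge1$, since otherwise (3) is trivial for large $C$.

We use an auxiliary assignment problem. Fix $y\in\mathbb R^K$ with $y_0=0$. For capacities $a$ with $a_0=\infty$, let $Z(a)$ be the load vector of the assignment of $X$ maximizing total score $u+y$.

For a set $J$ of non-root prototypes, let $a^{J,s}$ have capacity $b_j+s$ on $J$ and $b_j$ on the other non-root prototypes. Write $Z^J=Z(a^{J,\infty})$. Let $F_J$ be the event that $Z_j^J=b_j$ for every $j\notin J\cup\{0\}$.

**Lemma 2** (Conditionally Poisson Loads). *Restricted to $F_J$, the law of $(Z^J_j)_{j\in J\cup\{0\}}$ is a mixture of products of Poisson laws, with total mixing mass at most one.*

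*Proof.* Let $I$ be the complement of $J\cup\{0\}$. The claim is immediate if $I$ is empty. Otherwise put $f=\sum_{j\in I}b_j$.

For a set $Y$ of $f$ rows, take its best assignment filling $I$. Consider the price vectors, zero outside $I$, that keep these rows at maximizers of $u+y-\pi$. They form a nonempty closed set, bounded above and closed under maximum. Let $\pi(Y)$ be the greatest one.

Let $\Omega(Y)$ be the set of rows for which $u+y-\pi(Y)$ has a maximizer in $J\cup\{0\}$. Up to null sets, it splits into disjoint sets $\Omega_j(Y)$ according to that maximizer.

By duality, the optimum fills $I$ with exactly the rows $Y$ if and only if $\pi(Y)\ge0$ and $X\setminus Y\subseteq\Omega(Y)$. Hence (5) gives
$$\Pr(F_J,\ Z^J_j=v_j\ \forall j\in J\cup\{0\})=\frac1{f!}\int_{\pi(Y)\ge0}e^{-\lambda(\Omega(Y)^c)}\prod_j\mathrm{Poi}_{\lambda(\Omega_j(Y))}(v_j)\,d\lambda^f(Y).$$
The mixing measure has mass $\Pr(F_J)\le1$. ∎

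**Lemma 3** (Poisson Estimates). *Let $(V_j)_{j\in J}$ be independent Poisson variables with arbitrary means, and let $|J|=r$. Then*
$$\Pr(V_j=b_j\ \forall j)\le(2/t)^r\Pr(b_j\le V_j<b_j+t\ \forall j)+B^{-3r},\tag{8}$$
$$\Pr\Big(V_j<b_j+t\ \forall j,\ \sum_j(V_j-b_j)\ge0\Big)\le4^{-r}\Pr(V_j<b_j\ \forall j)+B^{-3r}.\tag{9}$$

*Proof.* Write $m_j$ for the mean and $p_j$ for the mass function of $V_j$.

For (8), put $d_j=(b_j-m_j)_+/\sqrt{b_j}$. Chernoff's bound gives $p_j(b_j)\le e^{-d_j^2/2}$, so we may assume $\sum_jd_j^2\le6rL$.

For $b_j\le i<b_j+t$, we have $p_j(i+1)\ge(1-\kappa_j)p_j(i)$, where $\kappa_j=\min\{1,(d_j+1)/\sqrt{b_j}\}$. Summing the geometric series gives
$$\Pr(b_j\le V_j<b_j+t)\ge\frac{t}{1+t\kappa_j}\,p_j(b_j).$$
By Cauchy–Schwarz, $t\sum_j\kappa_j\le4rt\sqrt{L/b}\le r/50$. Thus $\prod_j(1+t\kappa_j)\le2^r$, which proves (8).

For (9), put $\gamma_j=\big(\log\frac{m_j}{b_j+t}\big)_+$. Chernoff's bound gives $\Pr(V_j<b_j+t)\le e^{-b\gamma_j^2/2}$, so we may assume $b\sum_j\gamma_j^2\le6rL$.

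For $b_j-50t<i<b_j+t$ and $t\le s<51t$, the bound $t^2\le b_j/40000$ gives
$$p_j(i)\le\Big(\frac{(b_j+t)e^{\gamma_j}}{b_j-101t}\Big)^{51t}p_j(i-s)\le2e^{51t\gamma_j}p_j(i-s).$$
Averaging over $s$ yields $p_j(i)\le e^{51t\gamma_j}\Pr(V_j<b_j)/(25t)$. Also $\sum_{i<b_j+t}e^{(i-b_j)/t}\le et$. Treating $i\le b_j-50t$ separately, we get
$$\mathbb E\big[e^{(V_j-b_j)/t};\ V_j<b_j+t\big]\le\Big(e^{-50}+\frac e{25}\Big)e^{51t\gamma_j}\Pr(V_j<b_j).$$
The product of the left sides bounds the probability in (9). The constant in parentheses is below $1/8$, and $51t\sum_j\gamma_j\le51\sqrt6\,r/200<r\log2$. This proves (9). ∎

**Lemma 4** (Substitution). *If $a\le a'$ and $Z_j(a)<a_j$, then $Z_j(a')\le Z_j(a)$. This includes $j=0$.*

*Proof.* For each row, draw an arc from its prototype under $a$ to its prototype under $a'$. If $j$ gains load, there is a directed path to $j$ from a prototype that loses load. Performing these moves in the first assignment is feasible for $a$. Undoing them in the second is feasible for $a'$. The two changes in score are opposite, contradicting uniqueness of the optima. ∎

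Call $J$ a *candidate* if $F_J$ holds and $b_j\le Z_j^J<b_j+t$ for all $j\in J$. The next lemma is the main step. Although there are up to $K^r$ sets of size $r$, only $O(L)^r$ of them are candidates, apart from an extremely rare event.

**Lemma 5** (Few Candidates). *Fix $y$ and $r\ge1$, and let $H$ count the candidates of size $r$. If $H\ge1$, some $g\in\mathcal D(X)$ satisfies $g\le y$. Moreover,*
$$\mathbb E\big[H;\ H>(3eL)^r\big]\le2B^{-r}.$$

*Proof.* For a candidate $J$, every non-root load $Z_j^J$ is at least $b_j$. By Lemma 4, the optimum with capacities $b_j$ must fill every non-root prototype. Its prices $\pi\ge0$ give $g=y-\pi\in\mathcal D(X)$. This proves the first claim.

Call $J$ *crowded* if $F_J$ holds, $Z_j^J<b_j+t$ on $J$, and $\sum_{j\in J}(Z_j^J-b_j)\ge0$. We show that when $H\ge1$, the union $W$ of all candidates of size $r$ lies in one crowded set.

Let $J^*$ be the set of non-root prototypes that are not full under $a^{W,t}$. For each candidate $J\subseteq W$, we have $Z(a^{J,t})=Z^J$, and no prototype of $J$ is full under $a^{J,t}$. Lemma 4 gives $J\subseteq J^*$, so $W\subseteq J^*$.

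Removing the unreached capacities shows that $Z^{J^*}=Z(a^{W,t})$. Hence $F_{J^*}$ holds, and the loads on $J^*$ are below $b_j+t$. Applying Lemma 4 to the root gives $Z_0^{J^*}\le Z_0^J\le R(X)$. Therefore
$$\sum_{j\in J^*}(Z_j^{J^*}-b_j)=R(X)-Z_0^{J^*}\ge0,$$
and $J^*$ is crowded.

Next, the events
$$D_J=F_J\cap\{Z_j^J<b_j\ \forall j\in J\}$$
are disjoint as $J$ varies. Indeed, on $D_J$ the assignment is also the optimum with capacities $b_j$, and $J$ is exactly its set of non-root prototypes that are not full.

By Lemma 2 and (9), the expected number of crowded sets of size $m$ is thus at most
$$4^{-m}\sum_J\Pr(D_J)+K^mB^{-3m}\le2\cdot4^{-m}.$$

Put $m_0=\lceil2rL\rceil\le3rL$. Since $H\le\binom{|W|}r$, the inequality $H>(3eL)^r$ forces $|J^*|>m_0$. Also $H\le2^{|J^*|}$. The required expectation is at most
$$\sum_{m>m_0}2^m\cdot2\cdot4^{-m}=2\cdot2^{-m_0}\le2B^{-r}.\qquad∎$$

Return to the original problem. Call a row assigned to the root *tied* if $u_0=u_j+g_j^+$ for some $j\ne0$. Let $T$ count the tied rows, and write $(T)_r=T(T-1)\cdots(T-r+1)$.

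**Lemma 6** (Few Ties). *For every $r\ge1$,*
$$\mathbb E[(T)_r;\ |X|=B]\le\big(CL(b_0/t+r)\big)^r.$$

*Proof.* We may assume $r\le b_0$. Take a tuple $\mathbf u$ of $r$ tied rows, and choose a tied non-root prototype for each. These prototypes are distinct by Assumption 1. Call their set $J$, and define
$$y_j=\min_l(u_0^l-u_j^l).$$
Then $y\ge g^+$, with equality on $J\cup\{0\}$.

Delete $\mathbf u$. The prices $y-g^+$ certify that the remaining assignment is optimal for scores $u+y$ and capacities $a^{J,\infty}$. Since $y$ depends only on $\mathbf u$, formula (5) gives
$$\mathbb E[(T)_r;|X|=B]\le\int\sum_{|J|=r}\Pr\big(F_J,\ Z_j^J=b_j\ \forall j\in J,\ Z_0^J=b_0-r\big)\,d\lambda^r.$$
Inside the integral, $y$ is fixed.

Apply Lemma 2 and (8), keeping the condition on $Z_0^J$. On the resulting event, $J$ is a candidate and $R(X)\le h:=b_0-r+rt$. The additive errors total at most $B^rK^rB^{-3r}\le1$. Hence the expectation is at most
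$$1+(2/t)^r\int\mathbb E[H;\ R(X)\le h]\,d\lambda^r.$$

If $H\ge1$, Lemma 5 gives a clearing $g\le y$, so all of $\mathbf u$ lies in $A(g)$. Split at $H=(3eL)^r$, using (6) below this level and Lemma 5 above it. The bound becomes
$$1+(2/t)^r\big[(3eL)^r(b_0+rt)^r+2\big],$$
which proves the lemma. ∎

*Proof of Theorem 1.* Put $x=4\xi$. All probabilities below are restricted to $|X|=B$.

Apply Markov's inequality to (7) with $r=\lceil\sqrt{b_0x}+x\rceil$. Except with probability $e^{-x}$, every clearing $g$ satisfies
$$b_0\rho_0(g)\le e^{x/r}(b_0+r)\le b_0+C(\sqrt{b_0x}+x).$$

Now let $\varepsilon=0$. Lemma 6 with $r=\lceil x\rceil$ shows that, except with probability $e^{-x}$,
$$T\le\tau:=\Big\lceil C\big(b_0\sqrt{L^3/b}+Lx\big)\Big\rceil.$$

At least one root row is tied, since otherwise all non-root offsets could be raised together. Deleting untied root rows removes only slack constraints from the linear program maximizing $\sum_jg_j$ over $\mathcal D(X)$. It therefore leaves $g^+$ unchanged.

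Let $i=b_0-\tau$, $r=\lceil\sqrt{b_0x}\rceil$ and $m=i-2r$. If $m\le0$, the bound (3) for the root is trivial. Otherwise, counting $r$-tuples of untied root rows with (5) gives
$$(i)_r\Pr\big(T\le\tau,\ \lambda(A(g^+))\le m\big)\le m^r.$$
This probability is at most $(m/(i-r))^r\le e^{-r^2/b_0}\le e^{-x}$. Outside the exceptional events, every clearing $g$ has
$$b_0\rho_0(g)\ge\lambda(A(g^+))>b_0-\tau-2r.$$

Dividing by $b_0\ge b$ gives (2) and (3) for the root. By (4) and a union bound over prototypes, the total failure probability is at most $3Ke^{2NL-4\xi}\le\eta$. ∎

### B.3 Proof of Theorem 2

For a batch of size $B$, the score bound and (1) give $\ell_k/\ell_j\le e^{2/\varepsilon}(\ell_k/\ell_j)^{-\mu/\varepsilon}$. This proves the last assertion. In particular, every load is at least $\ell_*=be^{-2/(\varepsilon+\mu)}$.

Adding a row cannot increase any offset. Otherwise the set with the largest increase would gain load, contrary to (1). Thus every load weakly increases, and the total increase is one. Replacing $r$ rows consequently changes each load by at most $r$ and each offset by at most $\mu r/\ell_*$. It changes every $q_k(u;g)$ by a factor of at most
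$$\theta=\exp\big(2\mu r/(\varepsilon\ell_*)\big).$$

Fix $k$. Let $a_i=q_k(U_i;g)$, and let $\bar a_i$ be the mean of $q_k(\cdot;g)$ under the law of row $i$. Then $\sum_ia_i=\ell_k$ and $m:=\sum_i\bar a_i=B\int q_k\,d\nu$. For a set $I$ of $r$ indices, replacing those rows by independent copies gives
$$\mathbb E\Big[\prod_I\bar a_i;\ \ell_k\le h\Big]\le\theta^r\,\mathbb E\Big[\prod_Ia_i;\ \ell_k\le h+r\Big],$$
$$\mathbb E\Big[\prod_Ia_i;\ m\le h\Big]\le\theta^r\,\mathbb E\Big[\prod_I\bar a_i;\ m\le\theta h\Big].$$
For numbers $a_i\in[0,1]$ with sum $s$, we have $(s-r)_+^r\le r!\sum_{|I|=r}\prod_Ia_i\le s^r$. Summing over $I$ therefore yields
$$\mathbb E[(m-r)_+^r;\ \ell_k\le h]\le(\theta(h+r))^r,\qquad\mathbb E[(\ell_k-r)_+^r;\ m\le h]\le(\theta^2h)^r.$$

Use Markov's inequality and a union bound over $k$ and $h\in\{1,\dots,B\}$. Except with probability $2KB^{-3}\le1/B$,
$$m\le r+e^{4L/r}\theta(\ell_k+1+r),\qquad\ell_k\le r+e^{4L/r}\theta^2(m+1).$$
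Take $r=\lceil40L/\delta\rceil$. For large $C$, the hypothesis makes both $r/\ell_*$ and $\log\theta$ at most $\delta/20$. The two inequalities then give $|m-\ell_k|\le\delta\ell_k$. ∎

### B.4 Proof of Theorem 3

We use the rows of Section 6.1. Call a leaf *short* if it owns fewer than $b$ batch rows. Call it *exposed* if it owns at most $b$ batch rows and belongs to no set $S$ in the batch.

**Lemma 7** (Exposed Leaves Divert Fresh Rows). *Suppose that at least half the batch consists of fillers, and that at least $b+1$ special rows have no short leaf in their sets. Then the offsets specified in Theorem 3 give the root a share of at most $B^{-4}$ from every fresh row, except possibly special rows whose sets contain no exposed leaf.*

*Proof.* First let $0<\varepsilon\le1/(10L)$. A prototype whose adjusted score $u_k+g_k$ trails another by $0.4$ receives a share of at most $B^{-4}$.

Normalize the smallest reservoir offset to zero. All reservoir offsets lie in $[0,0.02]$, since a larger one would receive more from every row than the smallest does. Every offset is at most $7$. Otherwise the fillers would give the reservoir total mass below one, whereas its target is at least $0.8B$.

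We claim $g_0\le1/2$. Suppose otherwise, and take a special row with no short leaf in $S$. It gives at most $B^{-4}$ to each non-root prototype, except possibly leaves $j\in S$ with $g_j>1$. Such a leaf receives at least $b(1-KB^{-4})$ from its own rows, leaving at most $B^{-3}$ for this row. The row therefore gives the root at least $1-B^{-2}$. Having $b+1$ such rows exceeds the root's target.

Next, every exposed leaf has $g_j\ge2.5$. Otherwise each of its own rows gives it at most $1-\frac12e^{-2.6/\varepsilon}$, and each other row gives it at most $e^{-3.4/\varepsilon}$. Its load would be at most
$$b-\tfrac b2e^{-2.6/\varepsilon}+Be^{-3.4/\varepsilon}<b.$$

For each fresh row covered by the lemma, the root thus trails either a reservoir prototype or an exposed leaf by at least $0.9$.

Finally let $\varepsilon\downarrow0$. The offsets are bounded, because the scores are bounded and the loads are equal. Along a subsequence, the plans converge to a balanced fractional plan supported on maximizers for the limiting offsets. By integrality, those offsets are clearing. The gaps above persist in the limit. ∎

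*Proof of Theorem 3(a).* All limits are as $K\to\infty$, uniformly in $b\le K^{1/10}$. Set
$$M=\lfloor K/10\rfloor,\qquad\alpha=\tfrac1{10}\log K,\qquad\kappa=\min\{1,\sqrt{\alpha/b}\},\qquad\Delta=\kappa\alpha.$$
Then $\Delta\sqrt b\to\infty$ and $\Delta\ge K^{-1/20}$.

Let a row be owned by each given leaf with probability $b(1+\kappa)/B$. Let $\phi$ and $\phi'$ be the probabilities that a leaf owns fewer than $b$ rows and exactly $b$ rows, respectively. At each step down from $b$, the binomial mass function decreases by a factor of at least $1+\kappa$. Hence $\phi'\ge\kappa\phi$.

Since $b^2/B\to0$, the binomial masses at $b$ and $b-1$ are asymptotic to their Poisson counterparts. The Poisson mass at $b$ is at least $e^{-b\kappa^2/2}/(e\sqrt b)$, and the mass at $b-1$ is at least half of the mass at $b$. Therefore
$$\phi\ge cK^{-1/10},\qquad\kappa\phi\le\phi'\le3\phi.$$

Put $\beta=\alpha/(M\phi)=O(K^{-9/10}\log K)$ and $s=be^{\alpha+\Delta/2}\le K^{1/4}$. Let a row be special with probability $s/B$, with each leaf included in its set independently with probability $1-e^{-\beta}$. All remaining rows are fillers. With probability tending to one, they make up at least half the batch.

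Let $D$ count short leaves, and let $D'$ count leaves owning at most $b$ rows. Multinomial counts are negatively associated (Joag-Dev & Proschan, 1983), so each of these variables has variance at most its mean. By Chebyshev's inequality, with probability tending to one,
$$\beta D=\alpha+O(K^{-2/5}),\qquad\alpha+\Delta-O(K^{-2/5})\le\beta D'\le5\alpha.$$
Likewise, the number of special rows is $s(1+o(\min\{1,\Delta\}))$.

Condition on these counts. The number of special rows with no short leaf is binomial, with mean $be^{\Delta/2+o(\Delta)}\ge b(1+\Delta/3)$. Its probability of being at most $b$ is at most $9/(b\Delta^2)+3/(b\Delta)\to0$. Lemma 7 therefore applies.

Among the $D'$ leaves, the expected number lying in a sampled set is at most $2s\beta D'$. Multiplied by $\beta$, this is at most $10s\beta\alpha=o(K^{-2/5})$. By Markov's inequality, with probability tending to one the number $E$ of exposed leaves satisfies $\beta E\ge\alpha+\Delta-o(\Delta)$.

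A fresh special row avoids all exposed leaves with probability $e^{-\beta E}$. Lemma 7 gives
$$\rho_0(g)\le\frac sb\,e^{-\beta E}+KB^{-4}\le e^{-\Delta/2+o(\Delta)}+KB^{-4}\le e^{-\Delta/3}.$$
Since $\Delta=\min\{\alpha,\sqrt{\alpha^3/b}\}$, this proves (a). ∎

*Proof of Theorem 3(b).* Take $M=N-2$. For each leaf, one client contributes exactly $b$ rows owned by that leaf. Another client contributes $b+1$ special rows, each with a uniformly random singleton set. The last client contributes fillers.

No leaf is short, and at most $b+1$ leaves fail to be exposed. Lemma 7 gives
$$\rho_0(g)\le\frac{b+1}b\cdot\frac{b+1}{N-2}+KB^{-4}\le\frac{5b}{N-2}.\qquad∎$$
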